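# EXACT NORMAL TAIL BOUNDS AT HIGH CONFIDENCE LEVELS FOR SMOOTHERS WITH INDEPENDENT, FINITE-VARIANCE ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that any linear smoother can be modified, by down-weighting large residuals and adding a small random perturbation, so that its stochastic error exceeds $zs$ in a given direction with probability at most the Normal tail $\Phi(-z)$. Here $s^2$ is a known bound on the weighted second moments of the residuals, which are assumed independent but are otherwise arbitrary. The inequality holds for every sample size and every $z$ above an absolute constant $z_0$, with a modification that depends on $z$. It follows that, at each sufficiently high fixed confidence level, Normal errors are asymptotically least favourable among all errors obeying a known variance bound. At those levels we obtain the exact minimax length of equal-tailed confidence intervals over Fan's class of regression models, and close the gap between Catoni's upper and lower bounds for estimating a mean. For equal-tailed intervals the conclusion is false when each tail has probability 0.11 or more, and for a mean with martingale-difference errors it is false at every level. Our $z_0$ is very large. For 95% intervals we show that the limiting critical value lies between 1.96 and 2.25, where Catoni's bound gives 2.72.

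*Key words and phrases:* Confidence interval, heavy tails, least favourable distribution, local linear regression, minimax constant, randomisation, skewness.

## 1. Introduction

Cheng and Hall (2002) found that a local-linear estimator can be improved by letting the treatment of each datum depend on its residual. For Normal errors their rule appeared to raise efficiency, measured against the minimax bound of Fan (1993), from $0.896^2$ to 1.00, and heavier tails gave larger gains. The gains were not uniform over Fan's class, however. Those authors also observed that Fan's bound is not informative about heavy tails, because the class contains Normal models. Two questions arise. Are Normal errors really the hardest case in a class that restricts only error variance? And can an error-dependent rule be fully efficient, among all estimators, uniformly over that class?

We study these questions with accuracy measured by the length of an equal-tailed confidence interval. If errors are known to be Normal then, for this criterion, the theory of Donoho and Liu (1991) and Donoho (1994) gives a linear estimator that is exactly optimal; see also Armstrong and Kolesár (2018). Under a variance bound alone the central limit theorem is not uniform, and that argument breaks down.

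The difficulty is already present in estimating a mean from $n$ data with variance at most $\sigma^2$. Let $\alpha$ be the error probability permitted on each side, and define $z_\alpha$ by $\Phi(-z_\alpha)=\alpha$. In units of $\sigma n^{-1/2}$, the sample mean needs a half-length of order $\alpha^{-1/2}$. Catoni (2012) constructed an estimator that needs only $(2\log\alpha^{-1})^{1/2}$ for large $n$, and noted that Normal data force at least $z_\alpha$. The ratio of these bounds tends to 1 as $\alpha\to0$. Later work on optimal constants concerns that limit; see Devroye, Lerasle, Lugosi and Oliveira (2016), Lee and Valiant (2022), Gupta, Hopkins and Price (2024), and van Parys and Zwart (2026). On the probability scale the two bounds are $e^{-z^2/2}$ and $\Phi(-z)$, whose ratio is unbounded. As far as we know, the minimax half-length has not been determined at any fixed level.

In this paper we show that the Normal quantile itself is the answer for every sufficiently small fixed $\alpha$, both for a mean and in Fan's problem. The source of this result is a finite-sample inequality in which $\Phi(-z)$ appears with multiplier 1 and no remainder. Inequalities with the correct order of magnitude are known for bounded summands (Talagrand (1995)), and for Rademacher sums Pinelis (2012) obtained a multiplier tending to 1 as $z\to\infty$. Ours needs neither boundedness nor symmetry.

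Normal errors are not always the hardest case. They cease to be so when $\alpha\ge0.11$. If the errors are only martingale differences then the Normal quantile for a mean is unattainable at every level. Hence no argument that extends to martingales, as the usual exponential-moment arguments do, could prove our inequality.

Our proof of exact optimality does not reach conventional confidence levels, for which we give explicit upper and lower bounds instead. Our estimators are randomised and use the variance bound. We do not address the minimax constant for mean squared error.

## 2. Methodology and Main Results

### 2.1. Model and estimator

Suppose $Y_j=g(X_j)+\epsilon_j$ for $1\le j\le n$, where the errors are independent with zero means. They need not be identically distributed. Until Section 2.4 the design points are regarded as fixed. Let $\sum_j w_jY_j$ be any linear smoother, and write $\theta=\sum_jw_j\,g(X_j)$ for its expected value.

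Residuals are computed from a pilot function $\tilde g$. In the "ideal" case $\tilde g$ is non-random, and we know a number $s>0$ such that

$$\sum_j w_j^2\,E\{Y_j-\tilde g(X_j)\}^2\le s^2. \tag{2.1}$$

For instance, if $\mathrm{var}(\epsilon_j)\le\sigma^2$ and $|\tilde g-g|\le M$ wherever $w_j\ne0$, we may take $s^2=(\sigma^2+M^2)\sum_jw_j^2$. In the "realistic" case $\tilde g$ is estimated from a small part of the sample.

Fix $z>1$. Write $\bar x=\max\{-1,\min(x,1)\}$, and put

$$R_j=zw_j\{Y_j-\tilde g(X_j)\}/s,\qquad \psi(x)=\bar x-c_z\bar x^3,\qquad c_z=\tfrac16(1-z^{-2}).$$

Our estimator is

$$\hat\theta=\sum_jw_j\,\tilde g(X_j)+\frac sz\Big\{\sum_j\psi(R_j)+D\Big\}. \tag{2.2}$$

Thus the weight given to the $j$th residual is multiplied by $\psi(R_j)/R_j$, which decreases as the residual grows in size.

To generate the perturbation $D$, toss independent fair coins $m_j\in\{0,1\}$ and define $\rho\ge0$ by

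$$\rho^2=\min\Big\{1,\;z^{-1}\sum_jm_j\,\psi(R_j)^4\Big\}.$$

Given the data and the coins, let $D$ have density proportional to $k(u/\rho)\,e^{-u^2/2}$, where $k(u)=\{\sin(u/4)/(u/4)\}^4$. If $\rho=0$, put $D=0$.

### 2.2. Overview of theory

Departure from the conditions of the central limit theorem, with variance $z^2$, may be measured by

$$\Gamma=z^2-\sum_jE(R_j^2)+\sum_j\big\{E\min(R_j^2,R_j^4)+(ER_j)^2\big\}.$$

Under (2.1), $\Gamma>0$. The function $\psi$ is a variant of the clipped cubic of Catoni and Giulini (2017). Catoni's exponential bound has slack when some of the variance comes from large observations, as Gupta, Hopkins and Price (2024) noticed. We use that slack to gain a factor $e^{-c\Gamma}$, with $c>0$ an absolute constant.

Two effects work against this gain: skewness, and the atoms produced by lattice-valued errors. Each can be of order $\Gamma^{1/2}$. For nearly Normal sums they therefore outweigh the gain, however large $z$ may be, and they have to be removed exactly to first order.

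The term $z^{-2}$ in $c_z$ removes the first effect. It amounts to an empirical Cornish–Fisher correction; compare Hall (1983). The perturbation removes the second. Randomising to overcome discreteness goes back at least to Stevens (1950), and band-limited smoothing to Esseen (1945). Here the lattice is unknown, and smoothing on any fixed scale would lose efficiency for Normal errors. The scale $\rho$ is chosen from the data so that it covers the lattice span while changing the tail probability by a factor of only $1+O(\Gamma/z)$. All remaining adverse terms are of that order too, so the gain prevails once $z$ is large.

### 2.3. Theory in "ideal" case

**Theorem 2.1.** *There are absolute constants $z_0$ and $c_0>0$ with the following property. If $z\ge z_0$, the $Y_j$ are independent and (2.1) holds, then for every $n$,*

$$\max\big\{P(\hat\theta-\theta>zs),\;P(\hat\theta-\theta<-zs)\big\}\le\Phi(-z)\,e^{-c_0\Gamma}\le\Phi(-z).$$

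The theorem carries Normal minimax theory over to general errors. Let $\mathcal G$ be a convex class of functions and $L$ a linear functional, and assume that the modulus

$$\omega(\delta)=\sup\Big[Lg_1-Lg_2:\;g_1,g_2\in\mathcal G,\ \sum_j\{g_1(X_j)-g_2(X_j)\}^2\le\delta^2\Big]$$

is finite. For any class of models, define the *minimax half-length* $\ell_n(\alpha)$ to be the infimum of those $\ell$ for which some estimator $T$, possibly randomised, satisfies

$$P(T-Lg>\ell)\le\alpha\quad\text{and}\quad P(T-Lg<-\ell)\le\alpha \tag{2.3}$$

throughout the class.

**Corollary.** *Consider all models with $g\in\mathcal G$ and independent, zero-mean errors of variance at most $\sigma^2$. Suppose there is a known $\tilde g$ with $|g(X_j)-\tilde g(X_j)|\le M$ for all $j$ and all $g\in\mathcal G$. If $z_\alpha\ge z_0$, then*

$$\tfrac12\,\omega(2z_\alpha\sigma)\le\ell_n(\alpha)\le(1+M^2/\sigma^2)^{1/2}\;\tfrac12\,\omega(2z_\alpha\sigma).$$

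For moderate $z$ we use a simpler rule. For any $z>0$, let $\check\theta$ be given by (2.2) with $\psi$ replaced by $\sinh^{-1}$, and with $D$ independent of the data and logistic, $P(D\le u)=(1+e^{-2u})^{-1}$. Define

$$\bar\alpha(z)=\tfrac12\,e^{-z^2/2}\int_0^\infty\mathrm{sech}(\pi t/2)\,e^{-z^2H(t)}\,dt, \tag{2.4}$$

where $H(t)$ equals $3t^2/(6+8t^2)$ for $0\le t\le1$, equals $3/14$ for $1<t\le3$, and vanishes for $t>3$.

**Theorem 2.2.** *Given $z>0$ and $\delta>0$, there exists $\eta>0$ such that, if the $Y_j$ are independent, (2.1) holds and $\max_jE(R_j^2)+\sum_j(ER_j)^2\le\eta$, then*

$$\max\big\{P(\check\theta-\theta>zs),\;P(\check\theta-\theta<-zs)\big\}\le\bar\alpha(z)+\delta.$$

### 2.4. Theory in "realistic" case

Now let the pairs $(X_j,Y_j)$ be independent and identically distributed, and take $Lg=g(x_0)$. Following Fan (1993), let $\mathcal C_2$ be the class of distributions for which

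$$|g(x)-g(x_0)-g'(x_0)(x-x_0)|\le\tfrac12B(x-x_0)^2,\qquad|g(x_0)|\le B_0,\qquad\mathrm{var}(Y\mid X)\le\sigma^2,$$

and for which the design density $f$ satisfies $f(x_0)\ge b$ and a fixed Hölder condition. The constants are positive and known, and we assume that some admissible density has $f(x_0)=b$. The conditional distribution of the error is otherwise unrestricted. Put

$$h=h_n(z)=\Big(\frac{15z^2\sigma^2}{4nbB^2}\Big)^{1/5},\qquad\lambda_n(z)=\tfrac12Bh^2=\tfrac12B^{1/5}\Big(\frac{15z^2\sigma^2}{4nb}\Big)^{2/5}. \tag{2.5}$$

**Theorem 2.3.** *For the class $\mathcal C_2$, for fixed $0<\alpha<\frac12$, and as $n\to\infty$:*

(a) *if $z_\alpha\ge z_0$, then $\ell_n(\alpha)/\lambda_n(z_\alpha)\to1$;*

(b) *if $\bar\alpha(z)<\alpha$, then $\limsup\ell_n(\alpha)/\lambda_n(z)\le1$;*

(c) *if $z_*=\max\{z_\alpha,(-\log2\alpha)^{1/2}\}$, then $\liminf\ell_n(\alpha)/\lambda_n(z_*)\ge1$.*

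The upper bound in (a) is obtained by applying (2.2) to the local-linear smoother with Epanechnikov kernel. At these levels, therefore, an error-dependent rule has asymptotic minimax efficiency 1 among all estimators. It needs neither continuity of $g''$ nor symmetry of the errors.

To interpret (c), note that $e^{-y^2}-2\Phi(-y)$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $1-(2\pi)^{1/2}ye^{-y^2/2}$, which is successively positive, negative and positive. So it has just one positive zero, $y_*\approx1.24$, and

$$e^{-y^2}>2\Phi(-y)\quad\text{for }0<y<y_*. \tag{2.6}$$

Hence $z_*>z_\alpha$ when $\alpha>\Phi(-y_*)\approx0.108$, and the conclusion of (a) is then false.

**Theorem 2.4.** *Let $Y_1,\ldots,Y_n$ be independent and identically distributed, with unknown mean $\mu$ and variance at most a known $\sigma^2$. For estimating $\mu$, parts* (a)–(c) *of Theorem 2.3 hold with $\lambda_n(z)=z\sigma n^{-1/2}$. Moreover, for each $z>z_0$,*

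$$\lim_{n\to\infty}\;\inf_T\;\sup P\big(|T-\mu|>z\sigma n^{-1/2}\big)=2\Phi(-z), \tag{2.7}$$

*the supremum being over all such distributions and the infimum over possibly randomised estimators.*

### 2.5. Dependent errors

**Theorem 2.5.** *Let $Y_j=\mu+\epsilon_j$, where the $\epsilon_j$ are martingale differences with conditional variance $\sigma^2$. For every $z>0$,*

$$\liminf_{n\to\infty}\;\inf_T\;\sup\;\max_{\pm}P\big\{\pm(T-\mu)>z\sigma n^{-1/2}\big\}>\Phi(-z),$$

*the supremum being over all $\mu$ and all such error sequences.*

## 3. Numerical Properties

We have not evaluated $z_0$, and the proof as written needs $z_0>10^3$. Part (c) of Theorem 2.3 shows that no threshold below $y_*$ is possible. Whether the Normal quantile can be attained at conventional levels remains open.

Parts (b) and (c) do apply at those levels. Evaluating the integral at (2.4) gives $\bar\alpha(1.97)\approx0.0490$, $\bar\alpha(2.25)\approx0.0246$ and $\bar\alpha(2.81)\approx0.0049$. Table 3.1 shows the resulting critical values. In both of our problems $\lambda_n(z)$ is a function of $z^2/n$. Thus $(z/z_\alpha)^2$, given in parentheses, is the factor by which sample size must grow to match Normal theory.

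Table 3.1. Bounds on the limiting critical value under a variance bound.

| Level $1-2\alpha$ | Lower bound $z_\alpha$ | Upper bound from (2.4) | Catoni's bound |
|---|---|---|---|
| 90% | 1.645 | 1.97 (1.43) | 2.45 (2.21) |
| 95% | 1.960 | 2.25 (1.32) | 2.72 (1.92) |
| 99% | 2.576 | 2.81 (1.19) | 3.26 (1.60) |

## Appendix

### A.1. Proof of Theorem 2.1

In this proof $C,c,c_1,c_2$, and the constants implied by $O(\cdot)$, are positive and absolute. The values of $C$ and $c$ may change from line to line, and $z$ is assumed to exceed a sufficiently large absolute constant. Put

$$V=z^2,\quad\xi_j=\psi(R_j),\quad d_j=ER_j,\quad\gamma_j'=E\min(R_j^2,R_j^4),\quad\gamma_j=\gamma_j'+d_j^2,$$

$$\kappa=\sum_jE(\bar R_j^3),\qquad U=\sum_j(\xi_j-d_j)-V.$$

Changing the signs of all the $R_j$ leaves $\Gamma$ and $\rho$ unaltered. Since $\psi$ is odd and $D$ is conditionally symmetric, it suffices to bound $p=P(U+D>0)$.

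We have $|\xi_j|\le|\bar R_j|\le1$ and $\sum_jE(R_j^2)\le V$. Also,

$$|E\bar R_j-d_j|\le\min\{\gamma_j',(\gamma_j')^{1/2}\},\quad 0\le E(R_j^2-\bar R_j^2)\le\gamma_j',\quad\{E(\bar R_j^2)\}^2\le E(\bar R_j^4)\le\gamma_j'. \tag{A.1}$$

Finally $|\kappa|\le V$, and $|\kappa|\le z\Gamma^{1/2}$ by the Cauchy–Schwarz inequality.

*Step 1: The perturbation.* Let $A_\rho(t)=E\{e^{(1+it)D}\mid\rho\}$. For $0<\rho\le1$ the normalising integral $Z_\rho=\int k(u/\rho)e^{-u^2/2}du$ is at least $c\rho$. Since $\int u^2k(u)\,du<\infty$ and $e^{|u|-u^2/2}$ is bounded, $E(D^2e^{|D|}\mid\rho)\le C\rho^2$. By symmetry and Taylor expansion,

$$|A_\rho(t)-1|\le C\rho^2(1+t^2). \tag{A.2}$$

This is trivially true for $\rho=0$. Next, $k(u)=E(e^{iuW})$, where $W$ is a sum of four independent Uniform $[-\frac14,\frac14]$ variables. Therefore, for fixed $\rho>0$,

$$A_\rho(t)=(2\pi)^{1/2}Z_\rho^{-1}\,E\exp\{\tfrac12(1+it+iW/\rho)^2\}.$$

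Because $|W|\le1$, it follows that

$$|A_\rho(t)|\le C\rho^{-1}e^{-t^2/8}\le C|t|\,e^{-t^2/8}\quad\text{for }|t|\ge2/\rho. \tag{A.3}$$

Define $F_\rho(u)=e^{-u}P(D>-u\mid\rho)$. By Markov's inequality, $0\le F_\rho\le A_\rho(0)\le C$. By Fubini's theorem, $\int F_\rho(u)e^{-itu}du=A_\rho(t)/(1+it)$. For $\rho>0$ this is integrable and $F_\rho$ is continuous, so

$$F_\rho(u)=\frac1{2\pi}\int e^{itu}\,\frac{A_\rho(t)}{1+it}\,dt. \tag{A.4}$$

As in Bahadur and Ranga Rao (1960), introduce the tilted measure $d\tilde P=e^U\,dP/E(e^U)$, with expectation $\tilde E$. Under $\tilde P$ the $\xi_j$ and the coins remain independent, the coins remain fair, and the law of each $\xi_j$ has density at most $e^2$ with respect to its original law. In particular $\tilde E(\xi_j^4)\le C\gamma_j$. We have

$$p=E(e^U)\;\tilde E\{F_\rho(U)\}. \tag{A.5}$$

*Step 2: The exponential moment.* Let $q(x)=1+x+\frac12x^2$ and $\psi_0(x)=\bar x-\frac16\bar x^3$. For $|x|<1$,

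$$\frac d{dx}\{\log q(x)-\psi_0(x)\}=\frac{x^3(2+x)}{4q(x)},$$

so $\log q(x)-\psi_0(x)\ge x^4/40$ on $[-1,1]$. On each of the half-lines $x\ge1$ and $x\le-1$, $\psi_0$ is constant, while $q$ increases with $|x|$ and grows quadratically. Hence $q(x)-e^{\psi_0(x)}\ge c\min(x^2,x^4)$ for all $x$. Since $e^{\psi(x)}=e^{\psi_0(x)}+\bar x^3/(6V)+O(\bar x^4/V)$, for large $z$ we obtain

$$y_j\equiv E(e^{\xi_j})-1\le d_j+\tfrac12E(R_j^2)+(6V)^{-1}E(\bar R_j^3)-c\gamma_j'.$$

Now $e^{\xi_j}=1+\bar R_j+O(\bar R_j^2)$, so (A.1) gives $|y_j-d_j|\le C(\gamma_j')^{1/2}$. Thus $\gamma_j\le C(\gamma_j'+y_j^2)$. Also $\log(1+y_j)\le y_j-cy_j^2$, because $e^{-1}\le1+y_j\le e$. Summing over $j$, we find that for some $c_1\le\frac12$,

$$E(e^U)\le\exp\{-\tfrac12V+\kappa/(6V)-c_1\Gamma\}. \tag{A.6}$$

By (A.5) and (A.6), $p\le C\exp(-\frac12V-c_1\Gamma)\le Cz\,\Phi(-z)\,e^{-c_1\Gamma}$. If $\Gamma>z$, this proves the theorem with $c_0=c_1/2$. From now on we assume $\Gamma\le z$, so that $|\kappa|\le z^{3/2}$.

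*Step 3: Low frequencies.* Apart from remainders $O(\bar R_j^4)$, the variables $\xi_je^{\xi_j}$, $\xi_j^2e^{\xi_j}$ and $\xi_j^3e^{\xi_j}$ equal respectively

$$\bar R_j+\bar R_j^2+(\tfrac12-c_z)\bar R_j^3,\qquad\bar R_j^2+\bar R_j^3,\qquad\bar R_j^3.$$

By (A.1), $y_j$ and $E(\xi_j^le^{\xi_j})$, for $l=1,2,3$, are all $O(\gamma_j^{1/2})$. They are also bounded, so any product of two or three of them is $O(\gamma_j)$. The $l$th cumulant of $\xi_j$ under $\tilde P$ is therefore $E(\xi_j^le^{\xi_j})+O(\gamma_j)$. Using (A.1) again, the first three cumulants of $U$ under $\tilde P$ are

$$(\tfrac12-c_z)\kappa+O(\Gamma),\qquad V+\kappa+O(\Gamma),\qquad\kappa+O(\Gamma). \tag{A.7}$$

Put $T_1=(c_2/\Gamma)^{1/4}$. The characteristic function of $\xi_j-\tilde E\xi_j$ under $\tilde P$ differs from 1 by at most $Ct^2\gamma_j^{1/2}$. If $c_2$ is small, this is at most $\frac12$ for $|t|\le T_1$. Its logarithm then equals the third-order cumulant expansion plus $O(t^4\gamma_j)$. Consequently, for $|t|\le T_1$,

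$$\varphi(t)\equiv\tilde E(e^{itU})=\exp\{-\tfrac12Vt^2+a(t)+i\beta(t)\},$$

where $a$ and $\beta$ are real and

$$a=-\tfrac12\kappa t^2+O\{\Gamma(t^2+t^4)\},\qquad\beta=\kappa\{(\tfrac12-c_z)t-\tfrac16t^3\}+O\{\Gamma(|t|+t^4)\}. \tag{A.8}$$

*Step 4: High frequencies.* Let $\zeta_j=\xi_j-\xi_j'$, where $\xi_j'$ is an independent copy of $\xi_j$ under $\tilde P$. By (A.7), $\sum_j\tilde E(\zeta_j^2)\ge V$. Let $r$ be a median of the finite measure $S\mapsto\sum_j\tilde E\{\zeta_j^2I(|\zeta_j|\in S)\}$. This measure has no mass at 0, so $r>0$. With $q_j=\tilde E\{\zeta_j^2I(|\zeta_j|\le r)\}$,

$$\sum_jq_j\ge\tfrac12V,\qquad\sum_j\tilde E\{\zeta_j^2I(|\zeta_j|\ge r)\}\ge\tfrac12V. \tag{A.9}$$

Since $\sum_j\tilde E(\zeta_j^4)\le C\Gamma$, the second inequality gives $r^2\le C\Gamma/V$. Hence $r\le\frac12$ and $T_2\equiv1/r\ge T_1$. The larger of $|\xi_j|$ and $|\xi_j'|$ is at least $\frac12|\zeta_j|$, so the same inequality gives

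$$\sum_j\tilde E\{\xi_j^2I(|\xi_j|\ge r/2)\}\ge V/16. \tag{A.10}$$

For $|t|\le T_2$ we have $|\tilde Ee^{it\xi_j}|^2=\tilde E\cos(t\zeta_j)\le1-t^2q_j/3$, and so

$$|\tilde Ee^{it\xi_j}|\le e^{-t^2q_j/6},\qquad|\varphi(t)|\le e^{-Vt^2/12}. \tag{A.11}$$

Let $\mathcal F$ be the sigma-field generated by all the $m_j$ and $m_j\xi_j$. Then $\rho$ is $\mathcal F$-measurable, as is the event

$$G=\Big\{\sum_j(1-m_j)q_j\ge V/8,\quad\sum_jm_j\xi_j^2I(|\xi_j|\ge r/2)\ge V/64\Big\}.$$

By (A.9) and (A.10), each of these sums has mean at least twice its threshold. Each has variance at most $C\Gamma$, because $q_j^2\le\tilde E(\zeta_j^4)$. Chebyshev's inequality gives $\tilde P(G^c)\le C\Gamma/V^2$.

On $G$ we have $\rho^2\ge\min(1,zr^2/256)\ge4r^2$, that is, $T_2\ge2/\rho$. Given $\mathcal F$, the $\xi_j$ with $m_j=0$ are independent and keep their tilted laws. By (A.11), therefore, $|\tilde E(e^{itU}\mid\mathcal F)|\le e^{-Vt^2/48}$ on $G$ for $|t|\le T_2$.

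Define the non-random function

$$F^*(u)=\frac1{2\pi}\int_{-T_2}^{T_2}\frac{e^{itu}}{1+it}\,dt=\frac1\pi\int_0^{T_2}\frac{\cos tu+t\sin tu}{1+t^2}\,dt.$$

It satisfies $|F^*|\le C$, since $t/(1+t^2)=t^{-1}+O(t^{-3})$ for $t\ge1$ and the sine integral is bounded. By (A.2)–(A.4), on $G$,

$$\big|\tilde E\{F_\rho(U)-F^*(U)\mid\mathcal F\}\big|\le C\rho^2\!\int(1+|t|)\,e^{-Vt^2/48}dt+C\!\int_{T_2}^\infty e^{-t^2/8}dt\le C(\rho^2/z+r^2).$$

Moreover $\tilde E(\rho^2)\le C\Gamma/z$. Using the boundedness of $F_\rho$ and $F^*$ on $G^c$, we conclude that

$$\tilde E\{F_\rho(U)\}\le\frac1{2\pi}\int_{-T_2}^{T_2}\mathrm{Re}\,\frac{\varphi(t)}{1+it}\,dt+C\Gamma/V. \tag{A.12}$$

*Step 5: Cancellation of skewness.* When $|t|>T_1$ we have $1\le C\Gamma t^4$. So, by (A.11), the range $T_1<|t|\le T_2$ contributes $O(\Gamma z^{-5})$ to the integral in (A.12). For $|t|\le T_1$ the integrand equals

$$(1+t^2)^{-1}e^{-Vt^2/2}\,e^a(\cos\beta+t\sin\beta).$$

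Since $\cos\beta\le1$ and $|\sin\beta-\beta|\le\beta^2$,

$$e^a(\cos\beta+t\sin\beta)\le1+a+t\beta+e^{|a|}\big(a^2+|at\beta|+|t|\beta^2\big).$$

From (A.8), and the bounds $|\kappa|\le z\Gamma^{1/2}$, $\Gamma\le z$ and $\Gamma t^4\le c_2$, we obtain

$$|a|\le\tfrac14Vt^2+C,\qquad a^2+|at\beta|+|t|\beta^2\le CV\Gamma(|t|^3+|t|^9),$$

$$a+t\beta=-\kappa(c_zt^2+\tfrac16t^4)+O\{\Gamma(t^2+|t|^5)\}.$$

The remainders, multiplied by $e^{-Vt^2/4}$ and integrated, amount to $O(\Gamma/V)$. Extending the integral of the main terms to the whole line costs $O(\Gamma z^{-5})$, using $|\kappa|\le V$ and, again, $1\le C\Gamma t^4$. Thus

$$\tilde E\{F_\rho(U)\}\le\frac1{2\pi}\int\frac{e^{-Vt^2/2}}{1+t^2}\big\{1-\kappa(c_zt^2+\tfrac16t^4)\big\}\,dt+C\Gamma/V. \tag{A.13}$$

Our choice of $c_z$ gives the identity

$$6c_zt^2+t^4=(1+t^2)(t^2-V^{-1})+V^{-1},$$

and $\int(t^2-V^{-1})e^{-Vt^2/2}dt=0$. The first term on the right of (A.13) therefore equals $J\{1-\kappa/(6V)\}$, where

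$$J=\frac1{2\pi}\int\frac{e^{-Vt^2/2}}{1+t^2}\,dt=e^{V/2}\,\Phi(-z)\ge c/z.$$

(To check the formula for $J$, differentiate $e^{-V/2}J$ with respect to $z$.) Combining (A.5), (A.6) and (A.13), and using $1+x\le e^x$,

$$p\le\Phi(-z)\,e^{\kappa/(6V)-c_1\Gamma}\Big(1-\frac\kappa{6V}+\frac{C\Gamma}z\Big)\le\Phi(-z)\exp\{-(c_1-C/z)\Gamma\}.$$

The theorem follows, with $c_0=c_1/2$.

### A.2. Proof of Corollary

The Normal-theory part of the argument is that of Donoho (1994). Write $\|\cdot\|$ for the Euclidean norm of a vector of weights, or of values at the design points.

Suppose $\|g_1-g_2\|<2z_\alpha\sigma$ and $Lg_1-Lg_2>2\ell$. Comparing an estimator that satisfies (2.3) with $\frac12(Lg_1+Lg_2)$ gives a test whose two error probabilities are at most $\alpha$. For Normal errors their sum is at least $2\Phi\{-\|g_1-g_2\|/(2\sigma)\}>2\alpha$, a contradiction. By convexity, making the inequality in the definition of $\omega$ strict does not change the supremum. This proves the lower bound.

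For the upper bound, put $\delta=2z_\alpha(\sigma^2+M^2)^{1/2}$. The vectors $(v(X_1),\ldots,v(X_n),Lv)$, for $v\in\mathcal G-\mathcal G$, form a convex set containing the origin. It is disjoint from the open convex set $\{(u,l):\|u\|<\delta,\ l>\omega(\delta)\}$. A separating hyperplane cannot be vertical, so there are weights $w$ such that

$$Lv-\sum_jw_jv(X_j)\le\omega(\delta)-\delta\|w\|\quad\text{for all }v\in\mathcal G-\mathcal G.$$

Hence there is a constant $w_0$ with $|Lg-w_0-\theta|\le\frac12\{\omega(\delta)-\delta\|w\|\}$ for all $g\in\mathcal G$. Apply Theorem 2.1 with $z=z_\alpha$ and $zs=\frac12\delta\|w\|$, taking $\hat\theta=0$ if $w=0$. Then $w_0+\hat\theta$ satisfies (2.3) with $\ell=\frac12\omega(\delta)$. Finally, $\omega(\delta)/\delta$ is non-increasing, by convexity.

### A.3. Proof of Theorem 2.2

We first show that, with $\xi=\sinh^{-1}x$ and $t\ge0$,

$$e^\xi\cos t\xi\le1+x+\{\tfrac12-H(t)\}x^2. \tag{A.14}$$

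For $x\ne0$ put $v=\frac12|\xi|$, $y=\tanh v$ and $Q=(1-y)(1-y^2)^{1/2}$. Then $1+x+\frac12x^2-e^\xi=\frac12x^2y^2$, $|x|=2y/(1-y^2)$ and $e^\xi\ge(1-y)/(1+y)$. Therefore

$$2x^{-2}\big(1+x+\tfrac12x^2-e^\xi\cos t\xi\big)\ge y^2+Q^2y^{-2}\sin^2(tv). \tag{A.15}$$

This implies (A.14) if $t=0$, if $t>3$, or if $y^2\ge3/7$.

In the remaining case $v<\pi/4$, because $\tanh^2(\pi/4)>0.43>3/7$. On $[0,\pi/4]$ we have $\cos v\cosh^2v\ge(1-\frac12v^2)(1+v^2)\ge1$, whence $\sin v\ge\tanh v=y$. With $t_1=\min(t,1)$, it follows that $\sin(tv)\ge t_1\sin v\ge t_1y$. Also

$$1-Q=y+\frac{(1-y)y^2}{1+(1-y^2)^{1/2}}\le y+\frac{(1-y)y^2}{2-y^2}\le1.15\,y.$$

By the Cauchy–Schwarz inequality, $1\le(1.15y+Q)^2\le(y^2+t_1^2Q^2)(\frac43+t_1^{-2})$. The right side of (A.15) is thus at least $3t_1^2/(3+4t_1^2)=2H(t)$. This proves (A.14).

Define $V$, $d_j$, $U$ and $p$ as in Section A.1, now with $\xi_j=\sinh^{-1}R_j$. Since $P(D>-u)=\frac12e^u\,\mathrm{sech}\,u$ and $\mathrm{sech}\,u=\frac12\int\mathrm{sech}(\pi t/2)\,e^{itu}dt$,

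$$p\le\tfrac12\int_0^\infty\mathrm{sech}(\pi t/2)\,\big|Ee^{(1+it)U}\big|\,dt.$$

Put $\Delta_j=Ee^{(1+it)\xi_j}-1$. There is a constant $C_t$, depending only on $t$, such that $|\Delta_j|\le C_t\{|d_j|+E(R_j^2)\}$. Hence $\sum_j|\Delta_j|^2\le2C_t^2(1+V)\eta$. From (A.14) and the inequality $|1+\Delta|\le\exp(\mathrm{Re}\,\Delta+\frac12|\Delta|^2)$,

$$\big|Ee^{(1+it)U}\big|\le\exp\{-\tfrac12V-VH(t)+C_t^2(1+V)\eta\}.$$

The left side is also at most $E(e^U)\le e^{-V/2}$, by (A.14) with $t=0$. Insert the smaller of these two bounds and let $\eta\to0$. Dominated convergence gives the result for the upper tail, and the lower tail follows by symmetry.

### A.4. Proofs of Theorems 2.3 and 2.4

*Upper bounds.* For (a) fix $z>z_\alpha$, and for (b) take the given $z$. Let $h$ be as at (2.5), and put $t_j=(X_j-x_0)/h$ and $m=\lceil n^{1/2}\rceil$. All stochastic order statements below are uniform over $\mathcal C_2$. They follow from Chebyshev's inequality, since $mh\to\infty$ and $f(x)/f(x_0)\to1$ uniformly for $|x-x_0|\le h$.

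Let $\tilde g$ be the least-squares line through those of the first $m$ pairs that have $|t_j|\le1$. There are $\{2+o_p(1)\}mhf(x_0)$ such pairs, and the averages of their $t_j$ and $t_j^2$ converge in probability to $0$ and $\frac13$. Least squares reproduces linear functions, so

$$\sup_{|x-x_0|\le h}|\tilde g(x)-g(x)|=O_p\{h^2+(mh)^{-1/2}\}=o_p(1).$$

For $j>m$ use the local-linear weights

$$w_j=\frac{K(t_j)(S_2-S_1t_j)}{S_0S_2-S_1^2},\qquad S_l=\sum_{j>m}K(t_j)\,t_j^l,\qquad K(t)=\tfrac34(1-t^2)_+.$$

They satisfy $\sum w_j=1$ and $\sum w_jt_j=0$. The ratios $S_l/\{nhf(x_0)\}$ converge in probability to $1,0,\frac15$ for $l=0,1,2$. Hence $w_j=\{1+o_p(1)\}K(t_j)/\{nhf(x_0)\}$, uniformly in $j$. It follows that $\max w_j^2/\sum w_j^2=o_p(1)$ and, since $\int K^2=\frac35$, that

$$|\theta-g(x_0)|\le\{1+o_p(1)\}\tfrac1{10}Bh^2,\qquad z\sigma\|w\|\le\{1+o_p(1)\}\,z\sigma\Big(\frac3{5nbh}\Big)^{1/2}=\{1+o_p(1)\}\tfrac25Bh^2.$$

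Fix $\eta>0$ and take $s=(1+\eta)\sigma\|w\|$. Condition on the first $m$ pairs and on all design points. The remaining responses are then independent. With probability tending uniformly to 1, the estimator is well defined, $|\tilde g-g|\le\eta\sigma$ on the window, and $|\theta-g(x_0)|+zs\le(1+\eta)^2\lambda_n(z)$. On that event (2.1) holds conditionally.

In case (a), Theorem 2.1 shows that each error probability at half-length $(1+\eta)^2\lambda_n(z)$ is at most $\Phi(-z)+o(1)$. This is eventually less than $\alpha$. Let $n\to\infty$, then $\eta\downarrow0$ and $z\downarrow z_\alpha$. In case (b), note that on the same event $\sum(ER_j)^2\le z^2\eta^2$ and $\max E(R_j^2)\le z^2\max w_j^2/\sum w_j^2$. So for small $\eta$ we may use Theorem 2.2 instead.

For a mean the argument is the same, with $\tilde g$ the average of the first $m$ data and $w_j=(n-m)^{-1}$. Applying it with a value $z'\in[z_0,z)$ and small $\eta$, and letting $z'\uparrow z$, gives the upper bound in (2.7).

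*Lower bounds.* Fix $0<z<z_*$. In the regression problem take $f(x_0)=b$ and $u(x)=\frac12B\{h^2-(x-x_0)^2\}_+$. For a mean take $u\equiv z\sigma n^{-1/2}$. In both cases $g=\pm u$ are admissible for large $n$, the targets are $\pm\lambda_n(z)$, and $\sum_ju(X_j)^2\to z^2\sigma^2$ in probability.

If (2.3) holds with $\ell<\lambda_n(z)$, then the sign of $T$ tests $u$ against $-u$ with total error probability at most $2\alpha$. The affinity $\int\min(dP_+,dP_-)$ of the two data distributions must then be at most $2\alpha$. For Normal errors the affinity converges to $2\Phi(-z)$.

Alternatively, given $X$ and writing $u=u(X)$, let

$$Y=\pm(\sigma^2+u^2)/u\ \text{ with probability }\ u^2/(\sigma^2+u^2),\qquad Y=0\ \text{ otherwise}. \tag{A.16}$$

The conditional mean is $\pm u$, and the conditional variance is $\sigma^2$ wherever $u>0$. Under either sign, all responses vanish with conditional probability at least $\exp\{-\sum_ju(X_j)^2/\sigma^2\}$. So the affinity is at least $e^{-z^2}+o(1)$.

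Because $z<z_*$, one of $2\Phi(-z)$ and $e^{-z^2}$ exceeds $2\alpha$. Therefore $\ell_n(\alpha)\ge\lambda_n(z)$ for large $n$. Letting $z\uparrow z_*$ proves (c), and also the lower bound in (a).

For the lower bound in (2.7), take Normal errors and a Normal prior for $\mu$ whose variance tends to infinity. The posterior is Normal with variance tending to $\sigma^2/n$, so the Bayes risk tends to $2\Phi(-z)$.

### A.5. Proof of Theorem 2.5

Take $\sigma=1$ and $\mu=\pm\tau n^{-1/2}$. Choose $0<\delta<1$ with $z^2\delta\le1$. By (2.6) we may choose $\eta>0$ so that

$$\Delta(\tau)\equiv e^{-\tau^2\delta}-2e^{2\tau\eta}\,\Phi(-\tau\delta^{1/2})$$

is positive at $\tau=z$. Put $N=\lfloor\delta n\rfloor$ and $Z=n^{-1/2}\sum_{j\le n-N}Y_j$.

Let the first $n-N$ errors be independent and standard Normal. If $|Z|>\eta$, let the others be so too. If $|Z|\le\eta$, draw the last $N$ responses independently from (A.16) with $u=\tau n^{-1/2}$. The errors are martingale differences with unit conditional variance.

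On $\{|Z|\le\eta\}$ the likelihood ratio of the first $n-N$ data is $e^{2\tau Z}$, which lies between $e^{-2\tau\eta}$ and $e^{2\tau\eta}$. Let $a_n(\tau)$ be the integral, over this event, of the smaller of their two densities. It converges to a positive, continuous function $a(\tau)$.

If all errors were Normal, the affinity would be $2\Phi(-\tau)$, and this event would contribute at most $2a_n(\tau)e^{2\tau\eta}\Phi\{-\tau(N/n)^{1/2}\}$ to it. In our model the event contributes at least $a_n(\tau)e^{-\tau^2N/n}$, while the contribution of its complement is unchanged. The lower limit of the affinity is therefore at least $2\Phi(-\tau)+a(\tau)\Delta(\tau)$.

By continuity this exceeds $2\Phi(-z)$ for some $\tau>z$. Using the sign of $T$ as a test, as in Section A.4, completes the proof.
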